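# Hochberg's procedure controls directional errors in normal and t comparisons with a shared control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-arm trials compare several treatments with one control by two-sided tests, and each rejected treatment is then reported as better or worse. Family-wise Type I error control does not cover a wrong direction. For Simes-type procedures, the classical directional guarantees require independent effect estimates, which a shared control rules out. We prove that, for normal or t statistics with a shared control, Hochberg's procedure makes a Type I or directional error with probability at most $\alpha$. The number of arms, the allocation, the effects and the level are arbitrary. Hommel's procedure has the same guarantee for normal statistics when $\alpha\le 0.1$ and the control mean is estimated at least as precisely as each treatment mean. For normal statistics we also bound the directional error rate of every monotone procedure with strong Type I error control. The bound is $\alpha$ plus a remainder that does not depend on the number of arms. In a balanced trial at the 5% level, the remainder is about $3\times10^{-8}$ if the procedure ignores the sizes of p-values above $\alpha$. An example shows that it cannot be dropped in general. The guarantees for the two named procedures carry over asymptotically to generalized linear models under covariate-adaptive randomization with finitely many strata.

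## 1. Introduction

Dose-finding studies, seamless designs and platform trials use one control group for several comparisons. Their hypotheses are often two-sided, but their conclusions have a direction. Declaring a harmful treatment beneficial is not a Type I error, because the null hypothesis of no effect is false. The usual family-wise error rate (FWER) therefore does not count this mistake.

Zhai and Hu (2026) study such trials with generalized linear model (GLM) endpoints under covariate-adaptive randomization (CAR). They show that, under the global null hypothesis, the Wald statistics are asymptotically normal with common correlation $1/2$. For conclusions about individual arms they use the step-up procedure of Hochberg (1988). Its Type I error control rests on the inequality of Simes (1986) under positive dependence (Sarkar and Chang, 1997; Sarkar, 1998; Benjamini and Yekutieli, 2001).

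Directional errors are harder to control. A stepwise procedure relaxes its critical values after each rejection, and arms with nonzero effects can both cause this relaxation and be misjudged because of it. Shaffer (1980) proved directional control of step-down tests for independent statistics from suitable families, and gave a Cauchy counterexample. Liu (1997) and Finner (1999) treated step-up tests, and Finner's results include the Hochberg and Hommel procedures; see also Sarkar, Sen and Finner (2004). These results need statistics that are independent, or independent given a variance estimate. Westfall, Bretz and Tobias (2013) examined dependent cases numerically. Guo and Romano (2015), Grandhi, Guo and Romano (2019) and Heller and Solari (2024) obtained directional guarantees for other procedures or for reformulated families of hypotheses.

To our knowledge, no proof covers Hochberg's procedure with a shared control and a general number of arms. Validity under the global null does not settle the matter. Dobriban (2026) showed that nonzero means can make the two-sided Benjamini–Hochberg procedure exceed its nominal false discovery rate, in a one-factor Gaussian model of the kind considered here.

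This article makes three contributions:

1. It proves directional control at level $\alpha$ for Hochberg's procedure with normal or t statistics and a shared control. It does the same for Hommel's procedure with normal statistics, under conditions on the level and the allocation.
2. For normal statistics, it shows that every monotone procedure with strong FWER control also controls directional errors up to an explicit remainder, and that some remainder is necessary.
3. It transfers the first result to GLM endpoints under CAR, asymptotically and uniformly over compact parameter sets.

Section 2 sets out the framework, and Section 3 states the main results. Section 4 gives test statistics for use under CAR, and Section 5 discusses limitations. All proofs are in the Supplementary Materials at the end.

## 2. Tests with a Shared Control

### 2.1 Framework and Notation

There are $K$ treatments and one control. The statistic for treatment $k$ is
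$$
S_k=\frac{\theta_k+\lambda_kX+\sigma_k\xi_k}{D},\qquad |\lambda_k|<1,\qquad \sigma_k=(1-\lambda_k^2)^{1/2}. \tag{2.1}
$$
Here $X,\xi_1,\ldots,\xi_K$ are independent standard normal variables, and $D>0$ is independent of them. Either $\nu D^2\sim\chi^2_\nu$ with $\nu\ge1$, or $D=1$, which we denote by $\nu=\infty$. We write $\bar\lambda=\max_k|\lambda_k|$. The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $\bar\Phi$.

Model (2.1) describes comparisons of independent normal group means with a control mean. The parameter $\theta_k$ is the standardized effect, and $-X$ is the standardized error of the control mean. With a common variance and group sizes $n_0,\ldots,n_K$,
$$
\lambda_k^2=\frac{n_k}{n_0+n_k}.
$$
Known unequal variances are also covered. The balanced case $\lambda_k=2^{-1/2}$ gives the correlation matrix $\boldsymbol V$ of Zhai and Hu (2026), whose off-diagonal entries are $1/2$.

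### 2.2 Hypotheses and Tests

We test $H_{0k}:\theta_k=0$ with the two-sided p-value $p_k$ of $S_k$. For $l\ge1$, let $c_l$ be the two-sided critical value at level $\alpha/l$, so that $p_k\le\alpha/l$ exactly when $|S_k|\ge c_l$.

**Hochberg's procedure.** Order the statistics as $|S|_{(1)}\le\cdots\le|S|_{(K)}$, and find the first $l$ with $|S|_{(l)}\ge c_l$. Reject the hypotheses in positions $l,\ldots,K$. If there is no such $l$, reject nothing.

**Hommel's procedure.** The Simes test accepts a set of $n$ hypotheses if, for every $j\le n$, fewer than $j$ of their p-values are at most $j\alpha/n$. Let $m$ be the largest size of an accepted set. Hommel (1988) rejects $H_{0k}$ when $p_k\le\alpha/\max(m,1)$. In particular, no member of an accepted set is rejected.

### 2.3 Control of Directional Errors under Multiplicity

When $H_{0k}$ is rejected, the effect is declared to have the sign of $S_k$. Call arm $k$ *misleading* if $\theta_kS_k\le0$. Every null arm is misleading. An *error* is the rejection of a misleading arm, and the directional family-wise error rate is
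$$
\mathrm{dFWER}(\boldsymbol\theta)=\mathbb P_{\boldsymbol\theta}(\text{some }H_{0k}\text{ with }\theta_kS_k\le0\text{ is rejected}).
$$
This counts Type I errors and wrong directions together.

**Remark 1.** The adjusted statistics of Zhai and Hu (2026) are multiplied by $\boldsymbol V^{-1/2}$. This makes them asymptotically independent under the global null, but it mixes the effects. For $K=2$ and normal statistics, the second coordinate of $\boldsymbol V^{-1/2}\boldsymbol S$ has mean approximately $1.115\theta_2-0.299\theta_1$. For fixed $\theta_2\ge0$, it declares arm 2 worse than the control with probability tending to one as $\theta_1\to\infty$. Conclusions about single arms should therefore use the correlated statistics, as we do below.

## 3. Main Results

### 3.1 Main Theorem

**Theorem 1.** *In model (2.1), for every $K$, all loadings $|\lambda_k|<1$, every $\nu\in[1,\infty]$ and every $\alpha\in(0,1)$, Hochberg's procedure satisfies*
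$$
\sup_{\boldsymbol\theta\in\mathbb R^K}\mathrm{dFWER}(\boldsymbol\theta)=\alpha .
$$

Directions may thus be reported with no change in the critical values.

**Theorem 2.** *In model (2.1), suppose that $\nu=\infty$, $\alpha\le0.1$ and $\lambda_k^2\le1/2$ for all $k$. Then Hommel's procedure satisfies $\mathrm{dFWER}(\boldsymbol\theta)\le\alpha$ for every $K$ and $\boldsymbol\theta$.*

With a common variance, the condition on the loadings says that no treatment group is larger than the control group.

**Remark 2.** The proofs first represent each non-null arm as a mixture. In one component it behaves as a null arm with reduced noise. In the other it can mislead only through the control error $X$. The Simes inequality handles the first kind. An arm of the second kind must pass through zero before a growing control error can make it significant in the wrong direction. While it is near zero, it raises the critical values for the other arms. We show that the errors prevented in this way are at least as probable as the errors added.

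### 3.2 Other Commonly Used Procedures

Consider a procedure whose rejection set $\mathcal R(\boldsymbol w)$ is a Borel function of $\boldsymbol w=(|S_1|,\ldots,|S_K|)$. It is *monotone* if $\boldsymbol w\le\boldsymbol w'$ coordinatewise implies $\mathcal R(\boldsymbol w)\subseteq\mathcal R(\boldsymbol w')$. It *ignores statistics below $\tau$* if $\mathcal R(\boldsymbol w)$ does not change when a coordinate $w_k<\tau$ is replaced by $0$. Every procedure has the latter property with $\tau=0$.

**Theorem 3.** *In model (2.1) with $\nu=\infty$ and given loadings, let a monotone procedure have FWER at most $\alpha$ for every $\boldsymbol\theta$. If it ignores statistics below $\tau\in[0,c_1]$, then for every $\boldsymbol\theta$,*
$$
\mathrm{dFWER}(\boldsymbol\theta)\le\alpha+2\bar\Phi\left(\frac{c_1+\tau}{\bar\lambda}\right).
$$
*The remainder is read as zero when $\bar\lambda=0$.*

The value $\tau=c_1$ applies whenever p-values are compared only with thresholds of at most $\alpha$. Examples are step-down Dunnett tests, closed weighted Bonferroni and weighted Simes tests, and the step-up test of Dunnett and Tamhane (1992) with nondecreasing constants. Table 1 summarizes the balanced case.

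**Table 1.** Bounds for normal statistics with $\lambda_k^2=1/2$ and $\alpha=0.05$, for any $K$. The last two rows assume strong FWER control.

| Procedure | Bound on dFWER | Result |
|---|---|---|
| Hochberg | $0.05$ | Theorem 1 |
| Hommel | $0.05$ | Theorem 2 |
| Monotone, with $\tau=c_1$ | $0.05+3.1\times10^{-8}$ | Theorem 3 |
| Any monotone procedure | $0.0556$ | Theorem 3 |

### 3.3 Additional Result on the Remainder

For independent normal statistics, Theorem 3 has no remainder, in agreement with the classical results. With a shared control this exact conclusion is false.

**Theorem 4.** *Let $K=3$, $\lambda_k=2^{-1/2}$, $\nu=\infty$ and $\alpha\in(0,1)$. There is a monotone procedure that ignores statistics below $c_1$ and has FWER at most $\alpha$ for every $\boldsymbol\theta$, but has $\mathrm{dFWER}(0,0,\theta)>\alpha$ for all sufficiently large $\theta$.*

Theorems 1 and 2 therefore cannot be deduced from monotonicity and Type I error control alone.

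## 4. Constructing Valid Test Statistics under CAR

Let $N$ subjects be allocated to arms $0,\ldots,K$, and let $n_{ks}$ be the number in arm $k$ and stratum $s$. As in Zhai and Hu (2026), a subject in that cell has mean response
$$
h(\eta_{ks}),\qquad \eta_{ks}=\delta_0+\delta_k\mathbf 1\{k\ge1\}+\boldsymbol\beta^T\boldsymbol z_s ,
$$
where $\boldsymbol z_s$ is the covariate value of the stratum. An error now means rejecting an arm $k\ge 1$ with $\delta_kS_k\le0$.

**Assumption 1.** The numbers of arms and strata are fixed. The joint law of the covariates and assignments does not depend on $(\boldsymbol\delta,\boldsymbol\beta)$. For allocation proportions $\pi_k$ and stratum probabilities $\omega_s$, we have $n_{ks}/N\to\pi_k\omega_s>0$ in probability.

**Assumption 2.** Given all covariates and assignments, the responses are independent, with laws determined by their linear predictors. The parameter $(\boldsymbol\delta,\boldsymbol\beta)$ lies in a compact set $\Theta$. Over the resulting range of $\eta$, the mean $h$ is continuous and strictly increasing, the variance is continuous and positive, and the fourth moment is bounded.

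Assumption 1 covers stratified permuted blocks. It also covers the multi-arm procedures of Hu, Ye and Zhang (2023), including minimization.

We use post-stratified means, as in Bugni, Canay and Shaikh (2019) and Ye, Yi and Shao (2022). Let $\bar Y_{ks}$ and $\hat\sigma_{ks}^2$ be the sample mean and variance in a cell, and let $\hat\omega_s=\sum_kn_{ks}/N$. Put
$$
\hat\mu_k=\sum_s\hat\omega_s\bar Y_{ks},\qquad
\hat v_k=\sum_s\frac{\hat\omega_s^2\hat\sigma_{ks}^2}{n_{ks}},\qquad
S_k=\frac{\hat\mu_k-\hat\mu_0}{(\hat v_k+\hat v_0)^{1/2}}. \tag{4.1}
$$
Set $S_k=0$ when it is undefined, and use normal p-values.

**Theorem 5.** *Under Assumptions 1 and 2, Hochberg's procedure applied to (4.1) satisfies*
$$
\limsup_{N\to\infty}\ \sup_{(\boldsymbol\delta,\boldsymbol\beta)\in\Theta}\mathbb P(\text{an error occurs})\le\alpha .
$$
*The same holds for Hommel's procedure if $\alpha\le0.1$ and $\pi_k\le\pi_0$ for all $k$.*

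**Remark 3.** The supremum matters. At a fixed nonzero effect, any consistent estimator eventually has the right sign. Wrong directions arise from effects of order $N^{-1/2}$ or smaller. Theorem 5 allows such effects to occur together with zero and large effects.

## 5. Discussion

With a shared control, Hochberg's procedure controls directional errors at its nominal level for normal and t statistics. In balanced trials at the 5% level with normal statistics, the other standard monotone procedures exceed that level by at most a negligible amount.

Several limitations remain. Theorems 2 and 3 concern normal statistics, and Theorem 2 restricts the level and the allocation. For the Dunnett–Tamhane step-up test we obtain only the bound of Theorem 3. The proofs use a single common factor, so they do not cover general correlations among endpoints or partly overlapping control groups. Finally, Theorem 5 uses a GLM without treatment-by-stratum interaction, in which an effect has the same sign in every stratum.

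## Supplementary Materials

### S1. Auxiliary Lemmas

In this section $X$ is half-normal, and
$$
W_i=|\rho_iX+s_i\zeta_i|,\qquad 0\le\rho_i<1,\qquad s_i=(1-\rho_i^2)^{1/2},\qquad i=1,\ldots,n. \tag{S.1}
$$
The $\zeta_i$ are standard normal, and $X$, $D$ and the $\zeta_i$ are independent. We drop the index when only one $W_i$ is involved.

On the positive quadrant, $(X,W)$ has density proportional to
$$
\exp\{-(x^2+w^2)/(2s^2)\}\cosh(\rho xw/s^2).
$$
Three facts follow.

- **(F1)** The pair $(X,W)$ is exchangeable. In particular, $W/D$ has the null law of $|S_k|$.
- **(F2)** The mixed derivative of the log density is nonnegative. Hence each variable has a monotone likelihood ratio in the other, and is stochastically increasing in it.
- **(F3)** The density of $W$ given $X=x$ is decreasing on $[x,\infty)$.

**Lemma 1.** *Let $H(x,d)$ be bounded, nonincreasing in $x$ and nondecreasing in $d$. Then $\mathbb E\{H(X,D)\mid W/D=t\}$ is nonincreasing in $t$.*

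*Proof.* For $\nu=\infty$ this is (F2). Otherwise, given $W/D=t$, the pair $(D,W)$ has the law of $(1,t)\chi/(\nu+t^2)^{1/2}$, where $\chi^2\sim\chi^2_{\nu+1}$. The first coordinate decreases in $t$ and the second increases. Given $(D,W)$, the law of $X$ depends only on $W$ and is stochastically increasing in it. ∎

The next lemma is the Simes inequality, in the form given by the argument of Benjamini and Yekutieli (2001).

**Lemma 2.** *Let $q_i$ be the two-sided p-value of $v_iW_i/D$, where $0<v_i\le1$. The Simes test applied to $q_1,\ldots,q_n$ rejects with probability at most*
$$
\sum_{i=1}^n\max_{j\le n}\frac{\mathbb P(q_i\le j\alpha/n)}{j}\le\alpha .
$$

*Proof.* Let $R_i$ be the largest $j\le n$ such that at least $j-1$ of the other p-values are at most $j\alpha/n$. The indicator of rejection equals $\sum_i\mathbf 1\{q_i\le R_i\alpha/n\}/R_i$.

Given $(X,D)$, the variable $R_i$ is independent of $W_i$. Also, $\mathbb P(R_i\le j\mid X,D)$ is nonincreasing in $X$ and nondecreasing in $D$. By Lemma 1, $\mathbb P(R_i\le j\mid q_i\le u)$ is nondecreasing in $u$. Telescoping gives $\sum_j\mathbb P(R_i=j\mid q_i\le j\alpha/n)\le1$, which proves the bound. ∎

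**Lemma 3.** *Fix $x_0\ge0$, and put $\kappa(b)=\mathbb P(X\ge x_0\mid W<b)$ for $b>0$. Then $\kappa$ is nondecreasing, and for $y\ge0$,*
$$
\mathbb P(W<b,\ X\ge x_0+y)\le\kappa(b)\,\mathbb P(W<b,\ X\ge y). \tag{S.2}
$$
*Let $\gamma(x)=\min_ja_j\mathbb P(W\in B_j\mid X=x)$, for finitely many $a_j>0$ and intervals $B_j\subseteq[b,\infty)$. Then*
$$
\mathbb E\{\gamma(X);\ x_0\le X<x_0+y\}\ge\kappa(b)\,\mathbb E\{\gamma(X);\ X<y\}. \tag{S.3}
$$

*Proof.* Monotonicity of $\kappa$ follows from (F2). Given $W<b$, the density of $X$ is proportional to $\varphi(x)\mathbb P(|\rho x+s\zeta|<b)$ on $[0,\infty)$. This density is log-concave, and hence so is its survival function $Q$ (Prékopa, 1973). Since $Q(0)=1$,
$$
Q(x_0+y)\le Q(x_0)Q(y),
$$
which is (S.2).

For a uniform variable $U$, put $X_1=Q^{-1}(U)$ and $X_2=Q^{-1}\{Q(x_0)U\}$. These have the laws of $X$ given $W<b$, and of $X$ given $W<b$ and $X\ge x_0$. The last display gives $X_1\le X_2\le x_0+X_1$. By (F2), the ratio $r(x)=\gamma(x)/\mathbb P(W<b\mid X=x)$ is nondecreasing. Therefore
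$$
r(X_2)\mathbf 1\{X_2<x_0+y\}\ge r(X_1)\mathbf 1\{X_1<y\}.
$$
Taking expectations and multiplying by $\kappa(b)\mathbb P(W<b)$ proves (S.3). ∎

**Lemma 4.** *The differences $c_{l+1}-c_l$ are nonincreasing in $l$.*

*Proof.* Let $f$ and $\bar F$ be the null density and tail of $|S_k|$. For finite $\nu$,
$$
f'(t)=-\frac{(\nu+1)t}{\nu+t^2}f(t),\qquad
\bar F(t)\le\int_t^\infty(1+u^{-2})f(u)\,du=\frac{\nu+t^2}{\nu t}f(t).
$$
Thus $-f'\bar F\le(1+1/\nu)f^2\le2f^2$. For $\nu=\infty$, the same conclusion follows from $f'=-tf$ and $\bar F\le f/t$. Hence $1/\bar F$ is convex and increasing. Its inverse is concave and takes the value $c_l$ at $l/\alpha$. ∎

### S2. Reduction to One Additional Arm

Changing the signs of $S_k$, $\theta_k$ and $\lambda_k$ together does not affect errors, so assume $\lambda_k\ge0$. Conditioning on $X<0$ is equivalent to conditioning on $X>0$ with $\boldsymbol\theta$ replaced by $-\boldsymbol\theta$. It is therefore enough to bound the error probability given $X>0$.

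We use the classical first-passage decomposition of a normal variable. Realize $\xi_k$ as $\xi_k(1)$, where the $\xi_k(\cdot)$ are independent standard Brownian motions, independent of $(X,D)$. Let $t_k$ be the first time at which $\theta_k+\sigma_k\xi_k(t)=0$, and put
$$
I=\{k:t_k<1\},\qquad n=|I|.
$$
Every null arm belongs to $I$. From now on, condition on $X>0$ and on the paths stopped at the times $\min(t_k,1)$.

**Arms in $I$.** By the strong Markov property, the variables $\theta_i+\sigma_i\xi_i$, $i\in I$, are independent centered normal variables with variances $\sigma_i^2(1-t_i)$. Put $v_i^2=\lambda_i^2+\sigma_i^2(1-t_i)\le1$. Then
$$
|S_i|=v_iW_i/D\le W_i/D,\qquad i\in I, \tag{S.4}
$$
where the $W_i$ have the form (S.1) with $\rho_i=\lambda_i/v_i$.

**Arms outside $I$.** Here $m_k=\theta_k+\sigma_k\xi_k$ is fixed by the conditioning, and almost surely it has the sign of $\theta_k$. Since $X>0$, such an arm can be misleading only if $m_k<0$ and $\lambda_k>0$. Let $x_0$ be the minimum of $-m_k/\lambda_k$ over these arms, and let $*$ be an arm attaining it. Put $x_0=\infty$ if there is none.

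If $X<x_0$, no arm outside $I$ is misleading. If $X\ge x_0$, then
$$
|S_k|\le\bar\lambda(X-x_0)/D\quad\text{for }k=*\text{ and for every misleading }k\notin I. \tag{S.5}
$$

If $n=0$, an error by either procedure requires $X/D\ge c_1$, which has probability $\alpha$. We assume $n\ge1$ below.

### S3. Proof of Theorem 1

Say that $n$ numbers *pass* if, for every $l\le n$, at least $l$ of them are below $c_l$. The definition of Hochberg's procedure gives the following property.

**(P)** If some $n$ of the absolute statistics pass, then no hypothesis with $|S_k|<c_{n+1}$ is rejected.

Let $A$ be the event that $W_i/D$, $i\in I$, pass. If they fail, then for some $l$ at least $n-l+1$ of their p-values are at most $\alpha/l\le(n-l+1)\alpha/n$. Lemma 2 therefore gives $\mathbb P(A^c)\le\alpha$.

By (P), (S.4) and (S.5), an error on $A$ can occur only on
$$
L=A\cap\{X\ge x_0+Dc_{n+1}\}.
$$
This settles the case $x_0=\infty$. For finite $x_0$, we construct an event $G\subseteq A^c$ on which no error occurs and which satisfies $\mathbb P(G)\ge\mathbb P(L)$. The error probability is then at most
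$$
\mathbb P(A^c)-\mathbb P(G)+\mathbb P(L)\le\alpha .
$$

**Step 1: The event $G$.** For $i\in I$, let $N_i(l)$ count the $j\in I\setminus\{i\}$ with $W_j/D<c_l$. If $N_i(l)<l-1$ for some $l\le n$, put $b_i=0$. Otherwise, let $r_i$ be the least $l$ with $N_i(l)=l-1$, and put $b_i=Dc_{r_i}$. Such an $l$ exists because $N_i(n)\le n-1$. In both cases,
$$
A=\{W_i<b_i\}.
$$
Define
$$
G_i=\{x_0\le X<x_0+b_i,\ \ b_i\le W_i<Dc_{n+1}\},\qquad G=\bigcup_{i\in I}G_i\subseteq A^c .
$$

On $G_i$, (S.5) gives $|S_*|<c_{r_i}$. Hence the absolute statistics of $(I\setminus\{i\})\cup\{*\}$ pass. All misleading arms have $|S_k|<c_{n+1}$, so by (P) there is no error.

Also on $G_i$, the index $r_i$ is the first $l$ at which the full collection $(W_j/D)_{j\in I}$ fails. It is thus the same for all $i$ for which $G_i$ occurs. Exactly $n-r_i+1$ members of the collection are at least $c_{r_i}$, so at most that many of the $G_i$ occur together. Consequently,
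$$
\mathbf 1_G\ge\sum_{i\in I}g_i,\qquad g_i=\frac{\mathbf 1_{G_i}}{n-r_i+1},
$$
with $g_i=0$ when $b_i=0$. It suffices to prove $\mathbb Eg_i\ge\mathbb P(L)/n$ for each $i$.

**Step 2: Conditioning on the other arms.** Generate each $W_j$, $j\ne i$, from its conditional quantile function given $X$ and an independent uniform variable. Condition on these uniform variables. By (F2), each such $W_j$ is now a nondecreasing function of $X$. Hence $b_i=b(X,D)$, where $b$ is nonincreasing in its first argument and nondecreasing in its second. Put
$$
a(d)=\sup\{y\ge0:\ y<b(x_0+y,d)\},\qquad\sup\emptyset=0 .
$$
Then $a$ is nondecreasing, $a(d)\le dc_n$, and
$$
b(x_0+y,d)\ge a(d)\ \text{ for }0\le y<a(d),\qquad b(x_0+y,d)\le a(d)\ \text{ for }y>a(d). \tag{S.6}
$$

**Step 3: Two bounds given $D=d$.** Write $a=a(d)$ and $W=W_i$, and set $\kappa(0)=0$. Both bounds below are immediate when $a=0$, so suppose $a>0$. By (S.6), (S.2) and then (F1),
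$$
\begin{aligned}
\mathbb P(L\mid D=d)&\le\mathbb P(W<a,\ X\ge x_0+dc_{n+1})\\
&\le\kappa(a)\,\mathbb P(X<a,\ W\ge dc_{n+1}).
\end{aligned} \tag{S.7}
$$

Let $B_l=[dc_l,dc_{l+1})$. Given $X=x\in[x_0,x_0+a)$, the mean of $g_i$ is the average of $\mathbb P(W\in B_l\mid X=x)$ over $l=r_i,\ldots,n$. By (S.6), this average is at least
$$
\gamma(x)=\min\{\mathbb P(W\in B_l\mid X=x):\ l\le n,\ dc_l\ge a\}.
$$
For $x<a$, all these intervals lie where the conditional density of $W$ decreases, by (F3). Their lengths are nonincreasing by Lemma 4. The minimum at such an $x$ is therefore attained at $l=n$. Now (S.3) gives
$$
\mathbb E(g_i\mid D=d)\ge\kappa(a)\,\mathbb P(X<a,\ dc_n\le W<dc_{n+1}). \tag{S.8}
$$

**Step 4: Comparison.** The function $H(x,d)=\kappa\{a(d)\}\mathbf 1\{x<a(d)\}$ satisfies the conditions of Lemma 1. Thus $\psi(t)=\mathbb E\{H(X,D)\mid W/D=t\}$ is nonincreasing. Averaging (S.7) and (S.8) over $D$ yields
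$$
\mathbb P(L)\le\mathbb E\{H;\ W/D\ge c_{n+1}\}\le\frac{\alpha}{n+1}\,\psi(c_{n+1})
$$
and
$$
\mathbb Eg_i\ge\mathbb E\{H;\ c_n\le W/D<c_{n+1}\}\ge\frac{\alpha}{n(n+1)}\,\psi(c_{n+1}).
$$
Hence $\mathbb Eg_i\ge\mathbb P(L)/n$. Averaging over the uniform variables of Step 2 preserves this inequality, and the upper bound follows.

Finally, let $\theta_1=0$ and let all other effects tend to infinity. The probability of rejecting $H_{01}$ tends to $\alpha$, so the supremum equals $\alpha$. ∎

### S4. Proof of Theorem 2

We use the reduction of Section S2 with $D=1$. For $n=1$, Hommel's procedure also has property (P). Indeed, a statistic below $c_1$ is not rejected, and together with any other statistic below $c_2$ it forms a pair accepted by the Simes test. Section S3 therefore covers $n=1$.

Let $n\ge2$ and $\epsilon=\exp(-c_n^2/2)$. Since $\alpha\le0.1$,
$$
c_1\ge1.644,\qquad c_n\ge1.959,\qquad\epsilon\le0.147 .
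$$
Because $\bar\Phi/\varphi$ is decreasing,
$$
\bar\Phi(ut)\le\exp\{-(u^2-1)t^2/2\}\,\bar\Phi(t),\qquad u\ge1,\ t\ge0. \tag{S.9}
$$

Suppose the Simes test accepts $I$. Then no member of $I$, and no hypothesis with $|S_k|<c_n$, is rejected. By (S.5), an error then requires $X\ge x_0+\sqrt2c_n$. By (S.9),
$$
\mathbb P(X\ge\sqrt2c_n)\le\epsilon\alpha/n. \tag{S.10}
$$
If $x_0=\infty$, Lemma 2 finishes the proof, so assume $x_0<\infty$.

**Case 1: $\exp\{-(v_i^{-2}-1)c_1^2/2\}\le1-\epsilon$ for some $i\in I$.** By (S.9), the $i$th term in Lemma 2 is at most $(1-\epsilon)\alpha/n$. The Simes test therefore rejects $I$ with probability at most $\alpha-\epsilon\alpha/n$. Adding (S.10) gives the result.

**Case 2: There is no such $i$.** Then, for every $i\in I$,
$$
v_i^{-2}-1\le\frac{2\epsilon}{(1-\epsilon)c_1^2}\le0.87\epsilon,\qquad
\frac{\rho_i^2}{s_i^2}\le\frac{1+0.87\epsilon}{1-0.87\epsilon}\le1+2\epsilon. \tag{S.11}
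$$
Put $q_i=2\bar\Phi(W_i)\le p_i$. Let $A$ be the event that the Simes test accepts the $q_i$, and let $L=A\cap\{X\ge x_0+\sqrt2c_n\}$. As before, it is enough to find an error-free event $G\subseteq A^c$ with $\mathbb P(G)\ge\mathbb P(L)$.

*The event $G$.* Let $N_i(j)$ now count the $q$-values other than $q_i$ that are at most $j\alpha/n$. If $N_i(j)\ge j$ for some $j\le n$, put $b_i=0$. Otherwise, let $r_i$ be the largest $j\le n$ with $N_i(j)=j-1$, and define $b_i$ by $2\bar\Phi(b_i)=r_i\alpha/n$. Again $A=\{W_i<b_i\}$. Put
$$
B_j=\Big\{w:\frac{j\alpha}{n+1}<2\bar\Phi(w)\le\frac{j\alpha}{n}\Big\}\subseteq[c_1,c_{n+1}],
$$
$$
G_i=\{b_i>0,\ W_i\in B_{r_i},\ x_0\le X<x_0+\sqrt2c_1\},\qquad G=\bigcup_{i\in I}G_i\subseteq A^c .
$$

On $G_i$, (S.5) shows that $*$ and all misleading arms outside $I$ have p-values above $\alpha$. The Simes test accepts $I\cup\{*\}$, as we check at each threshold $j\alpha/(n+1)$:

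- For $j\le r_i$, the value $q_i$ is not counted, and $N_i(j)\le j-1$.
- For $r_i<j\le n$, we have $N_i(j)\le j-2$.
- For $j=n+1$, the arm $*$ is not counted.

Hence there is no error on $G_i$.

On $G_i$, the index $r_i$ is the largest $j$ for which at least $j$ of the $q$-values are at most $j\alpha/n$. Exactly $r_i$ of them meet that threshold, and $q_i$ is one of them. Thus $\mathbf 1_G\ge\sum_ig_i$, where $g_i=\mathbf 1_{G_i}/r_i$.

*The comparison.* Fix $i$ and condition on uniform variables as in Step 2 of Section S3. Then $b_i=b(X)$ is nonincreasing. Let $a=b(x_0+\sqrt2c_1)$. If $a=0$, then $L$ has conditional probability zero. Otherwise, (S.2) and (S.10) give
$$
\mathbb P(L)\le\kappa(a)\,\epsilon\alpha/n. \tag{S.12}
$$
For $x_0\le X<x_0+\sqrt2c_1$ we have $B_{r_i}\subseteq[a,\infty)$. By (S.3),
$$
\mathbb Eg_i\ge\kappa(a)\,\mathbb E\{\gamma(X);\ X<\sqrt2c_1\},\qquad
\gamma(x)=\min_{j\le n:\,B_j\subseteq[a,\infty)}\frac{\mathbb P(W_i\in B_j\mid X=x)}{j}.
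$$
We have $\mathbb P(W_i\in B_j)=j\alpha/\{n(n+1)\}$. The density of $X$ given $W_i=w$ is at least $s_i^{-1}\varphi\{(x-\rho_iw)/s_i\}$. Bayes' formula therefore gives
$$
\mathbb Eg_i\ge\frac{\kappa(a)\alpha}{n(n+1)}\int_0^{\sqrt2c_1}\min_{c_1\le w\le c_{n+1}}\frac1{s_i}\varphi\Big(\frac{x-\rho_iw}{s_i}\Big)\,dx .
$$
The range of integration contains $[\rho_ic_1,\rho_ic_1+s_i]$, because $\rho_ic_1+s_i\le(c_1^2+1)^{1/2}$. The integral is thus at least $\varphi(M)$, where
$$
M=\max(1,\rho_i\Delta/s_i),\qquad\Delta=c_{n+1}-c_1 .
$$

The normal hazard rate at $t$ exceeds $t$, so $c_{n+1}-c_n\le\log(3/2)/c_n<0.21$. Hence $\Delta\le c_n-1.43$ and $\Delta^2\le c_n^2-3.55$. By (S.11) and the bound $ue^{-u/2}\le2/e$,
$$
\rho_i^2\Delta^2/s_i^2\le(1+2\epsilon)(c_n^2-3.55)\le c_n^2-3.55+4e^{-2.775}<c_n^2-3.2 .
$$
Also $1<c_n^2-2.8$. It follows that
$$
\varphi(M)\ge\frac{e^{1.4}}{\sqrt{2\pi}}\,\epsilon>\frac32\epsilon\ge\frac{n+1}{n}\epsilon .
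$$
Thus $\mathbb Eg_i\ge\kappa(a)\epsilon\alpha/n^2\ge\mathbb P(L)/n$, by (S.12). Averaging over the uniform variables and summing over $i$ completes the proof. ∎

### S5. Proof of Theorem 3

As in the proofs for independent statistics (Shaffer, 1980; Finner, 1999), we reduce to effects that are zero or infinite. The point here is to do so with weights that do not depend on the size of the control error.

Extend $\mathcal R$ to infinite coordinates by increasing limits, and regard an arm with infinite effect as never misleading. FWER control persists in these limits. Moreover, rejection of $H_{0k}$ requires $|S_k|\ge c_1$. Otherwise, taking $\theta_k=0$ and all other effects infinite would give an FWER above $\alpha$.

Put $\ell=(c_1+\tau)/\bar\lambda$ and condition on $X=x$, where $0\le x\le\ell$. The statistics are now independent. For $\theta_k\ne0$, the variable $Y=\operatorname{sign}(\theta_k)S_k$ has law $\mathcal N(|\theta_k|+\mu,\sigma_k^2)$, where $\mu=\operatorname{sign}(\theta_k)\lambda_kx$. Let $F_1$ be its distribution function, and let $F_0$ be that of $\mathcal N(\mu,\sigma_k^2)$. By the monotone likelihood ratio property, $F_1/F_0$ is nondecreasing.

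As $x$ varies, $\mu$ ranges over an interval of length at most $c_1+\tau$. We can therefore choose $u_k$, not depending on $x$, so that $y_0=u_k+\mu$ always lies in $[-c_1,\tau]$. The number
$$
\varpi_k=\frac{F_1(y_0)}{F_0(y_0)}=\frac{\Phi\{(u_k-|\theta_k|)/\sigma_k\}}{\Phi(u_k/\sigma_k)}\in(0,1)
$$
does not depend on $x$.

Fix the other statistics. Let $b\in[0,\infty]$ be the infimum of the values of $|Y|$ at which another misleading arm is rejected. Either $b=0$ or $b\ge\tau$. Let $a'\ge c_1$ be the corresponding infimum for rejecting $H_{0k}$, and put $a=\min(a',b)$. The conditional probability of no error is

- $F_1(b)-F_1(-a)$ under the actual effect;
- $F_0(a)-F_0(-a)$ if the effect is changed to zero;
- $\mathbf 1\{b=\infty\}$ if the effect is changed to infinity.

We claim that
$$
F_1(b)-F_1(-a)\ge\varpi_k\{F_0(a)-F_0(-a)\}+(1-\varpi_k)\mathbf 1\{b=\infty\}. \tag{S.13}
$$
If $b=0$, both sides vanish. If $0<b<\infty$, then $a\ge\tau\ge y_0$, and
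$$
\frac{F_1(a)-F_1(-a)}{F_0(a)-F_0(-a)}\ge\frac{F_1(a)}{F_0(a)}\ge\varpi_k .
$$
If $b=\infty$, then $-a\le-c_1\le y_0$, so $F_1(-a)\le\varpi_kF_0(-a)$. In each case (S.13) follows.

Apply (S.13) to the nonzero effects one after another. This gives probability weights $\varpi(J)$, not depending on $x$, such that
$$
\mathbb P_{\boldsymbol\theta}(\text{error}\mid X=x)\le\sum_J\varpi(J)\,\mathbb P_J(\text{Type I error}\mid X=x),\qquad0\le x\le\ell .
$$
Here $\mathbb P_J$ has zero effects on $J$ and infinite effects elsewhere. Each probability on the right is even in $x$, so its integral against $\varphi$ over $x>0$ is at most $\alpha/2$. Hence
$$
\mathbb P_{\boldsymbol\theta}(\text{error},\ X>0)\le\alpha/2+\bar\Phi(\ell).
$$
The same argument, with its own weights, applies on $X<0$. ∎

### S6. Proof of Theorem 4

Write $c=c_1$. For a constant $a>c$, define the procedure as follows.

- Reject $H_{01}$ if $|S_1|\ge a$ or $\min(|S_1|,|S_3|)\ge c$.
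- Reject $H_{02}$ if $\min(|S_1|,|S_2|)\ge c$.
- Reject $H_{03}$ if $|S_3|\ge a$ and $|S_2|\ge c$.

It is monotone and ignores statistics below $c$.

If the set of true nulls is a singleton, $\{1,2\}$ or $\{2,3\}$, a Type I error requires one specified null statistic to have absolute value at least $c$. For the null sets $\{1,3\}$ and $\{1,2,3\}$, the FWER is at most
$$
\mathbb P_{\boldsymbol 0}\{|S_1|\ge c,\ \max(|S_2|,|S_3|)\ge c\}+4\bar\Phi(a).
$$
The first term is strictly below $\alpha$, so a sufficiently large fixed $a$ gives strong control.

At $\boldsymbol\theta=(0,0,\theta)$ with $\theta>0$,
$$
\begin{aligned}
\mathrm{dFWER}-\alpha={}&\mathbb P(|S_1|<c,\ |S_2|\ge c,\ S_3\le-a)\\
&-\mathbb P(c\le|S_1|<a,\ |S_2|<c,\ |S_3|<c).
\end{aligned}
$$
The diagonal entries of $\boldsymbol V^{-1}$ are $3/2$ in dimension three and $4/3$ in dimension two. As $\theta\to\infty$, a fixed bounded set for $(S_1,S_2,S_3)$ therefore has probability at most $\exp\{-3\theta^2/4+O(\theta)\}$. This bounds the second term. On the other hand,
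$$
\mathbb P(|S_1|<c,\ -a-1\le S_3\le-a)=\exp\{-2\theta^2/3+O(\theta)\}.
$$
The part of this event with $|S_2|<c$ is bounded in all three coordinates, and so is negligible. The first term thus dominates for large $\theta$. ∎

### S7. Proof of Theorem 5

Given the covariates and assignments, the error probability depends on them only through the counts $n_{ks}$. By Assumption 1, it suffices to prove the bound along every deterministic sequence with $n_{ks}/N\to\pi_k\omega_s$ and every sequence of parameters in $\Theta$.

Conditionally, $\hat\mu_0,\ldots,\hat\mu_K$ are independent. Let $v_0,\ldots,v_K$ now denote their variances, and put
$$
\theta_{Nk}=\frac{\sum_s\hat\omega_s\{h(\eta_{ks})-h(\eta_{0s})\}}{(v_k+v_0)^{1/2}}.
$$
This has the sign of $\delta_k$, and it is zero exactly when $\delta_k=0$. Pass to a subsequence along which the parameters converge and $\theta_{Nk}\to\theta_k\in[-\infty,\infty]$.

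The moment assumptions give $\hat v_k/v_k\to1$ in probability, and they allow Lyapunov's central limit theorem to be applied within each cell. The statistics with finite $\theta_k$ therefore converge jointly to model (2.1), with $\nu=\infty$ and $\lambda_k^2=\lim v_0/(v_k+v_0)$. For these arms, strict monotonicity of $h$ forces $\delta_k\to0$. Continuity of the variance then gives
$$
\lambda_k^2=\frac{\pi_k}{\pi_0+\pi_k}.
$$
The remaining statistics diverge in probability with the correct signs.

Both procedures depend on $|S_k|$ only through $\min(|S_k|,c_K)$. Theorems 1 and 2 thus extend to infinite effects by taking limits, and the loadings of those arms are irrelevant.

Count any rejection of an arm with limit $\theta_k=0$ as an error. This can only enlarge the error event. The boundary of the enlarged event lies in finitely many coordinate hyperplanes, which have probability zero in the limit. Weak convergence and Theorems 1 and 2 complete the proof. ∎
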